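# Optimal Tests for Jumps in Metric-Space Conditional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small a jump in a conditional Fréchet mean can be detected. I construct a test that has its nominal level in finite samples and leaves the Fréchet variances unrestricted. For every order of smoothness, curvature exponent and entropy bound, its detection boundary is optimal up to constants. For twice differentiable models on finite-dimensional spaces with quadratic curvature, it detects jumps of size $n^{-2/5}$, whereas the guarantee of Van Dijcke (2025) requires jumps of larger order than $n^{-1/5}$. I also prove a central limit theorem for the conditional Fréchet variance that needs neither a unique mean nor curvature. It replaces the exponent $1/2$ in the entropy integral by $2/5$, and this condition cannot be weakened.

## 1 Introduction

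Regression discontinuity designs and structural break tests ask whether a conditional mean changes abruptly at a cutoff. When the outcome is a network, a distribution or an image, the mean is defined by minimizing expected squared distance, and a general test can use only distances. How much power must such a test give up? And how large can the outcome space be before normal inference becomes impossible?

Van Dijcke (2025) gave a first test for this problem, combining the local Fréchet regression of Petersen and Müller (2019) with the analysis of variance of Dubey and Müller (2019). His Theorem 3.1 is a central limit theorem for the one-sided Fréchet variances. His Theorem 3.6 gives consistency when the gap $F$ between the pooled and one-sided variances has larger order than $(nh)^{-1/2}$, where $h=o(n^{-1/5})$. Both results assume unique means, curvature of the Fréchet function, and a finite Dudley entropy integral. For real outcomes $F$ is a quarter of the squared jump, so only jumps of larger order than $n^{-1/5}$ are covered.

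This article replaces both theorems by sharp ones. For smoothness of order $s$, the central limit theorem holds whenever the entropy raised to the power $s/(2s+1)$ is integrable, with no assumption of uniqueness or curvature. If this integral diverges, there is a space with that entropy on which no estimator attains the rate. I then give a test for the means alone that is valid in finite samples and adapts to unknown curvature. Matching lower bounds identify the detection boundaries for $F$, for the distance between the means, and for the jump in the variance, with no logarithmic gaps.

The results relate to three strands of literature. The first is inference in general metric spaces. Song et al. (2026) and Cai et al. (2026) test for regression effects. Their power guarantees require risk gaps of larger order than $n^{-1/2}$, and Song et al. point out the resulting loss relative to Euclidean tests. Kurisu et al. (2026) compare conditional Fréchet means under unequal dispersion, with asymptotic validity and consistency against fixed alternatives. Miyazaki (2026) treats non-unique unconditional means, and Miyazaki and Im (2026) treat conditional means on manifolds. The closest antecedent of my test is Takatsu and Kuchibhotla (2025), from whom I take the comparison of each candidate with a pilot on independent data. Luedtke and van der Laan (2016) use independent pilots to obtain normal limits for an optimal value without uniqueness. Critical values that include the worst-case bias follow Armstrong and Kolesár (2018).

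The second strand is estimation. Ahidar-Coutrix et al. (2020), Schötz (2022), Bartl et al. (2025) and Im and Kurisu (2026) give rates for Fréchet means and Fréchet regression. My estimators use a different bandwidth at each scale of the outcome space. Related multiresolution ideas appear for Euclidean conditional distributions in Tang et al. (2024) and Tang and Yang (2025), and the threshold $2+1/s$ found below occurs in the former as a critical dimension. One of my pilots is a min-max estimator in the manner of Audibert and Catoni (2011).

The third strand is lower bounds. Hundrieser et al. (2024) show that Fréchet means cannot be estimated uniformly near non-uniqueness. The bounds here also hold under curvature, and they concern testing. They hide a path in a tree, as in Arias-Castro et al. (2008), encode it by noisy parities, and use the second moment method (Ingster and Suslina, 2003). A further bound for Hölder functions uses moment matching, as in Juditsky and Nemirovski (2002).

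Section 2 defines the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Setup and Motivation

Let $(\Omega,d)$ be a compact metric space of diameter at most one. A totally bounded space can be brought into this form by rescaling and completion. The outcome $Y$ lies in $\Omega$, the covariate $X$ is real, and $c$ is a known cutoff. Fix a smoothness order $s>0$ and put
$$\kappa=\frac{s}{2s+1}.$$

### 2.1 Conditional Fréchet Means and Variances

Write $\ell_\omega(y)=d^2(y,\omega)$ and $M(\omega,x)=\mathbb E[\ell_\omega(Y)\mid X=x]$. Define
$$M_\pm(\omega)=\lim_{x\to c^\pm}M(\omega,x),\qquad V_\pm=\min_\omega M_\pm(\omega),\qquad e_\pm(\omega)=M_\pm(\omega)-V_\pm .$$
Any minimizer $m_\pm$ of $M_\pm$ is a one-sided Fréchet mean. The pooled variance exceeds the average of the one-sided variances by
$$F=\min_\omega\tfrac12\{e_+(\omega)+e_-(\omega)\}.$$
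This is the quantity $F_{pop}$ of Van Dijcke (2025). The hypotheses are
$$H_0^{\rm mean}:F=0,\qquad H_0^{\rm var}:V_+=V_- .$$
The first says that the two sides share a Fréchet mean. With unique means, it is $m_+=m_-$.

### 2.2 Motivating Settings

Let $u_j=2^{-j}$. A nonincreasing function $H:(0,1]\to[2,\infty)$ is an *entropy profile* of $\Omega$ if, for all $j\ge0$, every closed ball of radius $2u_j$ can be covered by at most $e^{H(u_j)}$ closed balls of radius $u_j$. Write $H_j=H(u_j)$. If $N$ denotes the covering number, then $2+\log N(u,\Omega,d)$ is always a profile.

**Example 2.1 (Compositions, networks and covariance matrices).** Spheres and compact subsets of finite-dimensional normed spaces have a constant profile.

**Example 2.2 (Curves and images).** For $0<b\le1$, consider the functions $\omega:[0,1]^{d_0}\to[-\frac12,\frac12]$ with $|\omega(z)-\omega(z')|\le\|z-z'\|_\infty^b$, under the supremum metric. Here $\log N(u)\asymp u^{-p}$ as $u\to0$, with $p=d_0/b$ (Kolmogorov and Tikhomirov, 1959). Lipschitz images on the square have $p=2$. By convexity every ball contains a scaled copy of the space, so Dudley's integral diverges even locally. For $s=2$, the results below nevertheless give normal inference at the scalar rate.

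### 2.3 One-Sided Chained Fréchet Regression

**Weights.** A *kernel* is a bounded function $K\ge0$ that vanishes outside $(0,1]$ and has positive integral. Let $U(z)=(1,z,\dots,z^{\lceil s\rceil-1})^\top$ and $Z_i=\pm(X_i-c)/h$. The local polynomial weights and smoother are
$$w_{\pm,i}=U(0)^\top\Gamma^{-1}U(Z_i)K(Z_i),\qquad \Gamma=\sum_iK(Z_i)U(Z_i)U(Z_i)^\top,\qquad S_{\pm,h}f=\sum_iw_{\pm,i}f(Y_i).$$
They satisfy $\sum_iw_{\pm,i}\,p(X_i)=p(c)$ for polynomials $p$ of degree less than $s$. For $s=2$ they are the one-sided local linear weights.

Let $S^1$ and $S^2$ be the smoothers with kernels $1_{(1/2,3/4]}$ and $1_{(3/4,1]}$. As $h$ runs over powers of two, they use two disjoint families of rings around the cutoff. Both omit the observations nearest to $c$, as in the donut designs of Barreca et al. (2011).

**Scales.** Define
$$\phi(u)=\min\{1,H(u)/n\}^{\kappa},\qquad \Psi_n(\delta)=\int_0^\delta\phi(u)\,du .$$
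Let $h_j$ be the largest power of two not exceeding $\min\{1,H_j/n\}^{1/(2s+1)}$. Finer scales of $\Omega$ thus receive wider bandwidths.

Let $\mathcal N_j$ be a maximal set of points at mutual distances greater than $2u_j$. Let $\pi_j$ be a nearest-point map onto $\mathcal N_j$, so that $d(\omega,\pi_j\omega)\le2u_j$. The finite grid $\mathcal G$ contains one point from each nonempty level set of $(\pi_0,\dots,\pi_{n+2})$. Every point is within $\eta=2^{-n}$ of its representative in $\mathcal G$.

**Variances.** Define the pilot
$$\tilde m_\pm\in\arg\min_{\omega\in\mathcal G}\ \sum_{j\ge1}S^1_{\pm,h_j}(\ell_{\pi_j\omega}-\ell_{\pi_{j-1}\omega}).\tag{1}$$
With any kernel $K$ and a bandwidth $h$, set
$$\hat V_\pm=S_{\pm,h}\ell_{\tilde m_\pm},\qquad \hat\sigma_\pm^2=\big(S_{\pm,h}\ell^2_{\tilde m_\pm}-\hat V_\pm^2\big)_+,\qquad \widehat{\rm se}_\pm=\hat\sigma_\pm\|w_\pm\|_2 .$$

### 2.4 A Jump Test for the Means

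For $\omega\ne\omega'$, choose $k$ with $u_{k+1}<d(\omega,\omega')\le u_k$. Then $\ell_\omega-\ell_{\omega'}=\sum_{j\ge k}f_j$, where
$$f_k=\ell_{\pi_k\omega}-\ell_{\pi_k\omega'},\qquad f_j=(\ell_{\pi_j\omega}-\ell_{\pi_{j-1}\omega})-(\ell_{\pi_j\omega'}-\ell_{\pi_{j-1}\omega'})\quad(j>k).\tag{2}$$
Estimate $M_\pm(\omega)-M_\pm(\omega')$ by
$$\hat\Delta^r_\pm(\omega,\omega')=\sum_{j\ge k}S^r_{\pm,h_j}f_j,\qquad r=1,2,$$
and put $\hat\Delta^r_\pm(\omega,\omega)=0$. The first family of rings supplies a pilot and the second supplies the statistic:
$$\hat m_\pm\in\arg\min_{\omega\in\mathcal G}\max_{\omega'\in\mathcal G}\hat\Delta^1_\pm(\omega,\omega'),\qquad T_n=\min_{\omega\in\mathcal G}\max_\pm\frac{\hat\Delta^2_\pm(\omega,\hat m_\pm)}{\Psi_n(d(\omega,\hat m_\pm))+\eta}.$$
The statistic is large when every candidate for a common mean loses to a pilot on at least one side.

Let $W$ be the largest value of $\|w\|_1$ and $nh_j\|w\|_\infty$ over the weight vectors of the smoothers $S^r_{\pm,h_j}$. The test rejects $H_0^{\rm mean}$ when
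$$T_n>q_\alpha:=48W\big(L+4\sqrt{\log(2/\alpha)}\big),\tag{3}$$
where $L$ is the smoothness constant below. If one of the matrices $\Gamma$ is singular, it does not reject.

## 3 Main Results

### 3.1 Assumptions

**L1 (Sampling).** The pairs $(Y_i,X_i)$, $i\le n$, are i.i.d. On $[c-1,c+1]$, $X$ has a density between $1/\bar f$ and $\bar f$, where $\bar f\ge2$.

**L2 (Smoothness).** For some $L>0$ and all $0<\pm(x-c)\le1$,
$$M(\omega,x)=p_{\pm,\omega}(x)+R(\omega,x)|x-c|^s,$$
where $p_{\pm,\omega}$ is a polynomial of degree less than $s$, $|R|\le L$, and $|R(\omega,x)-R(\omega',x)|\le L\,d(\omega,\omega')$.

Van Dijcke (2025) assumes that the conditional densities $g_y$ of $X$ given $Y=y$ have two uniformly bounded derivatives. Imposed on each side, this implies L2 with $s=2$, after rescaling $X$. Indeed, one applies Taylor's theorem inside $M(\omega,x)=\int\ell_\omega(y)\{g_y(x)/f_X(x)\}\,dF_Y(y)$.

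**L3 (Curvature).** For some $\beta>1$ and $\lambda\in[0,1]$, we have $e_\pm(\omega)\ge\lambda\,d(\omega,m_\pm)^\beta$ for all $\omega$.

The value $\lambda=0$ is allowed and imposes nothing. The separation and curvature conditions of Van Dijcke (2025) imply L3 with some $\lambda>0$. None of the procedures uses $\lambda$ or $\beta$.

The remaining assumptions are needed only for asymptotic normality.

**L4 (Nondegeneracy).** For every $\omega$, $\operatorname{var}(\ell_\omega(Y)\mid X=x)$ has a limit $\sigma^2_\pm(\omega)$ as $x\to c^\pm$. This limit is positive at every minimizer of $M_\pm$.

**K1 (Bandwidth).** $nh\to\infty$ and $h\le h_0/2$.

Adding a constant to $H$ enlarges $h_0$. Hence K1 admits every $h=O(n^{-1/(2s+1)})$ with $nh\to\infty$, including bandwidths of the order that minimizes mean squared error.

**T1 (Entropy).** $\int_0^1H(u)^\kappa\,du<\infty$.

### 3.2 Central Limit Theorem for Conditional Fréchet Variance

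Let $B_\pm=\sum_iw_{\pm,i}M(\tilde m_\pm,X_i)-M_\pm(\tilde m_\pm)$ be the smoothing bias. By L2, it has the observable bound $|B_\pm|\le L\sum_i|w_{\pm,i}||X_i-c|^s$.

**Theorem 3.1 (CLT).** *Under L1, L2, L4, K1 and T1,*
$$\left(\frac{\hat V_+-V_+-B_+}{\widehat{\rm se}_+},\ \frac{\hat V_--V_--B_-}{\widehat{\rm se}_-}\right)\xrightarrow{d}N(0,I_2),$$
*and $\widehat{\rm se}_\pm$ has exact order $(nh)^{-1/2}$ in probability. If $nh^{2s+1}\to0$, the terms $B_\pm$ can be omitted.*

Every observation in the variance window is used. When the mean is unique, the asymptotic variance is therefore that of the smoother that knows the mean. When the mean is also well separated, the entropy condition is needed only on some ball around it, as in Van Dijcke's version (Remark A.4).

**Theorem 3.2 (Necessity of T1).** *For every nonincreasing $H:(0,1]\to[2,\infty)$ there is a compact space $\Omega_H$ with profile $H$ and the following property. If T1 fails, then for every sequence of estimators $\check V_n$ there is a fixed law, satisfying L1, L2 and L4 and having unique means, under which $n^\kappa(\check V_n-V_+)$ is not bounded in probability.*

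### 3.3 Size of the Test

**Theorem 3.3.** *Suppose that the sample is i.i.d. and that L2 and $H_0^{\rm mean}$ hold. For every $n$, the test (3) rejects with probability at most $\alpha$, conditionally on $X_1,\dots,X_n$.*

One can also retain an asymptotically exact test of the joint null that does not require knowledge of $L$.

**Corollary 3.4.** *Let the assumptions of Theorem 3.1 hold, with $nh^{2s+1}\to0$. Reject if*
$$(\hat V_+-\hat V_-)^2\big/\big(\widehat{\rm se}_+^2+\widehat{\rm se}_-^2\big)$$
*exceeds the $1-\alpha$ quantile of $\chi_1^2$, or if (3) holds with $(L,\alpha)$ replaced by $(\log n,1/n)$. Under $H_0^{\rm mean}\cap H_0^{\rm var}$, the rejection probability tends to $\alpha$.*

This follows from Theorem 3.1, because the second event has probability at most $1/n$ once $\log n\ge L$.

### 3.4 Consistency of the Test

Define
$$\delta_n=\max\{\delta\in(0,1]:\lambda\delta^\beta\le\Psi_n(\delta)\},\qquad \varepsilon_n=\Psi_n(\delta_n).$$

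**Theorem 3.5 (Detection).** *Fix $\alpha,\gamma\in(0,1)$. There are $C$ and $n_0$, depending only on $s,L,\bar f,\beta,\alpha,\gamma$ and $K$, such that the following hold under L1–L3 for $n\ge n_0$.*

*(a) If $F\ge C\varepsilon_n$, or if $d(m_+,m_-)\ge C\delta_n$, then the test (3) rejects with probability at least $1-\gamma$.*

*(b) With $h=n^{-1/(2s+1)}/4$ and probability at least $1-\gamma$,*
$$|S_{\pm,h}\ell_{\hat m_\pm}-V_\pm|\le C(n^{-\kappa}+\varepsilon_n)\quad\text{on both sides.}$$

Thresholding the difference of the estimates in (b) detects variance jumps of order $n^{-\kappa}+\varepsilon_n$. For the test of Corollary 3.4, part (a) holds with $C$ replaced by a power of $\log n$.

Under the assumptions of Theorem 3.6 of Van Dijcke (2025), we have $\varepsilon_n=o(n^{-2/5})$. The threshold $(nh)^{-1/2}$ of that theorem exceeds $n^{-2/5}$ by a power of $n$. Table 1 gives explicit orders.

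**Table 1. Detection boundaries for $s=\beta=2$**

| Profile $H(u)$ | $\varepsilon_n$ for $\lambda=0$ | $\delta_n$ for fixed $\lambda>0$, where $\varepsilon_n\asymp\delta_n^2$ |
|---|---|---|
| constant | $n^{-2/5}$ | $n^{-2/5}$ |
| $\asymp u^{-p}$, $p<5/2$ | $n^{-2/5}$ | $n^{-2/(5+2p)}$ |
| $\asymp u^{-5/2}$ | $n^{-2/5}\log n$ | $n^{-1/5}\sqrt{\log n}$ |
| $\asymp u^{-p}$, $p>5/2$ | $n^{-1/p}$ | $n^{-1/(2p)}$ |

### 3.5 Optimality of the Test

**Theorem 3.6 (Lower bound).** *Fix $\gamma\in(0,1)$. There are $c_0,\lambda_0>0$, depending only on $s,L,\beta,\gamma$, such that the following holds for every $H$, every $n$ and every $\lambda\in[0,\lambda_0]$. Consider the laws on $\Omega_H\times\mathbb R$ that satisfy L1–L3 and have unique means. Suppose a test has level $\alpha$ at those for which the law of $Y$ given $X=x$ is constant near $c$. Then its power is at most $\alpha+\gamma$*

*(a) at some such law with $F\ge c_0\varepsilon_n$ and $d(m_+,m_-)\ge c_0\delta_n$, and*

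*(b) at some such law with $|V_+-V_-|\ge c_0(n^{-\kappa}+\varepsilon_n)$.*

All three rates in Theorem 3.5 are thus the best that a given entropy profile can guarantee. Particular spaces may allow faster rates. The slow regime, however, also occurs in familiar spaces.

**Proposition 3.7.** *Let $\Omega$ be the space of Example 2.2, and let $a_n=n^{-1/p}\exp(-C\sqrt{\log n})$ for a suitable $C=C(d_0,b)$. Consider laws with $X$ uniform on $[c-1,c+1]$ and a conditional law of $Y$ that is constant on each side.*

*Every test of $H_0^{\rm mean}$ with level $\alpha$ has power at most $\alpha+o(1)$ at one of these laws with $F\ge a_n$. Every estimator of $V_+$ errs by at least $a_n$ with probability at least $\frac12-o(1)$ under one of them.*

For Hölder functions with $p>2+1/s$, the exponent in the bound $n^{-1/p}$ for $\lambda=0$ is therefore exact.

## 4 Conclusion

The integral $\Psi_n$ determines which jumps can be detected under a given entropy bound. Its order also determines when the Fréchet variance admits normal inference at the scalar rate. Curvature improves power, but neither curvature nor uniqueness is needed for validity.

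The results concern statistical limits. The grids can be very large, the constant in (3) is conservative, and I report no numerical results. Efficient implementations for particular spaces remain to be developed.

# Supplement

## A Proofs of the Upper Bounds

I drop $\pm$ when working on one side. Constants $C$ may change from line to line and depend only on the quantities listed in Theorem 3.5. Write $\phi_j=\phi(u_j)$ and $\Psi=\Psi_n$. The definitions give
$$\|\ell_\omega-\ell_{\omega'}\|_\infty\le2d(\omega,\omega'),\qquad h_j^s\le\phi_j\le2^sh_j^s,\qquad nh_j\ge\tfrac12n^{2\kappa},\qquad nh_j^{2s+1}\le H_j.$$
Since $\phi$ is nonincreasing, $\Psi$ is concave, and
$$n^{-\kappa}\delta\le\Psi(\delta)\le\delta,\qquad \sum_{j\ge k}u_j\phi_j\le2\Psi(u_k),\qquad \sum_{j\ge k}u_j\phi_j\ge\Psi(2u_k)\ \ \text{for }k\ge1.\tag{4}$$

### A.1 One-Sided Convergence Results

**Lemma A.1.** *Assume L1 and let $h\le1$. With probability at least $1-Ce^{-nh/C}$, the matrix $\Gamma$ is invertible and*
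$$\|w\|_1\le C,\qquad \|w\|_\infty\le\frac C{nh},\qquad \|w\|_2^2\ge\frac1{Cnh}.$$
*Consequently $\mathbb P(W\le C)\to1$, uniformly in $H$.*

*Proof.* We have $\mathbb E\Gamma\succeq(nh/\bar f)\int KUU^\top$, and the integral is positive definite. Each entry of $\Gamma$ is a sum of $n$ independent bounded terms with variance $O(h)$. So is the number $N_h$ of indices with $Z_i\in(0,1]$. Bernstein's inequality gives $\Gamma\succeq(nh/C)I$ and $N_h\le Cnh$ with the stated probability. The first two bounds follow, and the third follows from $\sum_iw_i=1$ and Cauchy–Schwarz. Finally, there are $O(\log n)$ distinct values $h_j$, each with $nh_j\ge n^{2\kappa}/2$. ∎

Call $f$ a *link at level $j$* if it is a sum of at most two differences $\ell_\omega-\ell_{\omega'}$ whose distances $d(\omega,\omega')$ total at most $12u_j$. The functions in (1) and (2) are links. Write $Pf$ for the one-sided limit of $\mathbb E[f(Y)\mid X=x]$, and let $\mathbf X=(X_1,\dots,X_n)$. Polynomial reproduction and L2 give
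$$\|f\|_\infty\le24u_j,\qquad \big|\mathbb E[S^r_{h_j}f\mid\mathbf X]-Pf\big|\le12LWu_j\phi_j.\tag{5}$$
The weights of $S^r_{h_j}$ satisfy
$$\|w\|_2\le W(nh_j)^{-1/2}\le\sqrt2\,Wn^{-\kappa}.\tag{6}$$

Put $\bar H_{kj}=H_k+\dots+H_j$. As $\omega$ ranges over a ball of radius $u_k$, the point $\pi_j\omega$, for $j\ge k$, stays in a ball of radius $4u_k$. Iterating the definition of a profile covers that ball by at most $e^{2\bar H_{kj}}$ balls of radius $u_j$. Each contains at most one point of $\mathcal N_j$. Hence
$$\pi_j\omega\ \text{ takes at most }e^{2\bar H_{kj}}\text{ values.}\tag{7}$$

**Lemma A.2.** *Assume L2. Fix $k\ge0$ and $t\ge1$. For $j\ge k$, let $\mathcal F_j$ be a set of at most $e^{4\bar H_{kj}}$ links at level $j$. With probability at least $1-e^{-t}$ given $\mathbf X$,*
$$|S^r_{h_j}f-Pf|\le CWu_j\Big(\sum_{i=k}^j\phi_i+n^{-\kappa}\sqrt t\Big)\qquad\text{for all }j\ge k,\ f\in\mathcal F_j.$$

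*Proof.* If $H_j>n$, then $\phi_j=1$ and the bound is deterministic. Otherwise, Hoeffding's inequality and (6) bound the centered part by
$$24Wu_j\{2(5\bar H_{kj}+t)/(nh_j)\}^{1/2},$$
outside an event of probability $2e^{-5\bar H_{kj}-t}$. Since $\bar H_{kj}\ge2(j-k+1)$, these probabilities sum over $f$ and $j$ to at most $e^{-t}$.

For $i\le j$ we have $H_i/(nh_j)\le H_i/(nh_i)\le2\phi_i^2$. Use subadditivity of the square root and add the bias from (5). ∎

Let $\Lambda(x)=(1+x)\sqrt{\log(3+x)}$.

**Lemma A.3.** *Assume L2. Fix $a\in\Omega$, $\delta\in(0,1]$ and $t\ge1$. With probability at least $1-e^{-t}$ given $\mathbf X$, for all $\omega$,*
$$|\hat\Delta^r(\omega,a)-M(\omega)+M(a)|\le CW\sqrt t\,\Psi(\delta)\,\Lambda\big(d(\omega,a)/\delta\big).$$

*Proof.* Choose $k_0$ with $u_{k_0+1}<\delta\le u_{k_0}$. Consider the shell $u_{k+1}<d(\omega,a)\le u_k$. By (7), Lemma A.2 applies to the functions (2) arising from this shell. Apply it with $t+|k-k_0|+1$ in place of $t$. The failure probabilities sum over $k$ to at most $e^{-t}$.

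By (4),
$$\sum_{j\ge k}u_j\sum_{i=k}^j\phi_i=2\sum_{i\ge k}u_i\phi_i\le4\Psi(u_k).$$
The error on the shell is therefore at most
$$CW\big\{\Psi(u_k)+u_kn^{-\kappa}\sqrt{t+|k-k_0|+1}\big\}.$$
For $k\ge k_0$ this is at most $CW\sqrt t\,\Psi(\delta)$, because $u_k\le2^{1-(k-k_0)}\delta$.

For $k<k_0$, put $x=d(\omega,a)/\delta>1$. Then $u_k\le2x\delta$, $\Psi(u_k)\le2x\Psi(\delta)$ and $k_0-k\le\log_2(2x)$. This gives the claim. ∎

### A.2 Proof of Theorem 3.1

*The pilot.* The set $\mathcal N_0$ is a single point $o$, so the criterion in (1) estimates $M(\omega)-M(o)$. Put
$$\tau_l=\sum_{i\ge0}\min(u_i,u_l)H_i^\kappa .$$
By T1, $\tau_0<\infty$, and by dominated convergence $\tau_l\to0$.

Apply Lemma A.2 with $k=0$ and sum over $j>l$. With probability at least $1-e^{-t}$, simultaneously for all $\omega$ and $l$, the terms $j>l$ of (1) have total error at most $CW\sqrt t\,n^{-\kappa}\tau_l$. Taking $l=0$ shows that $e(\tilde m)\to0$ in probability.

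Now fix $l$ and partition $\Omega$ into the finitely many level sets of $(\pi_0,\dots,\pi_l)$. With probability tending to one, $\tilde m$ lies in a cell on which $\inf e=0$. For $n\ge l$, this cell contains some $a\in\mathcal G$ with $e(a)\le3\eta$: take the representative of a point with $e\le\eta$.

The terms $j\le l$ of (1) coincide at $a$ and $\tilde m$. Since $\tilde m$ minimizes (1),
$$e(\tilde m)\le3\eta+CW\sqrt t\,n^{-\kappa}\tau_l$$
with probability at least $1-e^{-t}-o(1)$. As $t$ and $l$ are arbitrary,
$$e(\tilde m)=o_p(n^{-\kappa})=o_p\big((nh)^{-1/2}\big).\tag{8}$$

*The limit.* Decompose
$$\hat V-V-B=e(\tilde m)+\sum_iw_i\{\ell_{\tilde m}(Y_i)-M(\tilde m,X_i)\}.$$
By K1, the variance windows are disjoint from all the rings. Condition on $\mathbf X$ and on the outcomes in the rings. The pilots are then fixed, and the summands are independent and centered, also across the two sides.

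The first two conditional moments of $\ell_\omega(Y)$ are Lipschitz in $\omega$, uniformly in $x$. Their convergence as $x\to c^\pm$ is therefore uniform on the compact space $\Omega$. Hence the conditional variance of the sum is $\|w\|_2^2\{\sigma^2(\tilde m)+o(1)\}$.

By (8) and compactness, $\tilde m$ approaches the set of minimizers of $M$. By L4 and continuity, $\sigma(\tilde m)$ exceeds a positive constant with probability tending to one. Lemma A.1 then bounds the Lyapunov ratio by $O_p(\|w\|_\infty/\|w\|_2)=o_p(1)$. The Berry–Esseen theorem gives conditional, and hence unconditional, joint normality.

Chebyshev's inequality gives $\hat\sigma^2-\sigma^2(\tilde m)\to0$ in probability. Lemma A.1 gives $\|w\|_2\asymp(nh)^{-1/2}$, so the term (8) is negligible. Finally, $B=O_p(h^s)$. ∎

**Remark A.4 (Local entropy).** Let $\Omega$ be only bounded and separable, with $nh\to\infty$ and $h=O(n^{-1/(2s+1)})$. Suppose the conditional law of $Y$ converges weakly as $x\to c^\pm$, and $\inf_{d(\omega,m)>\epsilon}e(\omega)>0$ for every $\epsilon>0$. In place of T1, suppose that some ball around $m$ has $\int_0^1(\log N)^\kappa\,du<\infty$. Theorem 3.1 then holds with the following pilot.

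The empirical law of the outcomes with $h<\pm(X_i-c)\le2h$ converges in probability in the bounded Lipschitz metric, which metrizes weak convergence on separable spaces. A near-minimizer $\bar m$ of its Fréchet function is therefore consistent.

List the balls with rational radius and center in a countable dense set whose doubles have a finite entropy integral. One of them has $m$ in its interior. Select the first ball containing $\bar m$, and compute (1) on its double, using a profile that satisfies T1 and K1. With probability tending to one, this double contains $m$ and belongs to a fixed finite list.

The proof of (8) uses only total boundedness and the entropy of the candidate set, so it applies to each of these doubles. Then $\tilde m\to m$ in probability, which replaces compactness in the rest of the proof.

### A.3 Proof of Theorem 3.3

Let $m$ minimize both $M_+$ and $M_-$, and let $a\in\mathcal G$ be its representative. Then $M_\pm(a)-M_\pm(\hat m_\pm)\le2\eta$.

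Condition on $\mathbf X$ and on the first family of rings. Fix a side and put $\delta=d(a,\hat m)$. If $\delta=0$, then $\hat\Delta^2(a,\hat m)=0$. Otherwise let $u_{k+1}<\delta\le u_k$. By (4) and (5), the bias of $\hat\Delta^2(a,\hat m)$ is at most $48LW\Psi(\delta)$.

Observation $i$ contributes a term bounded in absolute value by $b_i=24\sum_{j\ge k}u_j|w_i(h_j)|$. By (6),
$$\|b\|_2\le48\sqrt2\,Wu_kn^{-\kappa}\le96\sqrt2\,W\Psi(\delta).$$
Hoeffding's inequality bounds the centered sum above by $\|b\|_2\sqrt{2\log(2/\alpha)}$ with probability at least $1-\alpha/2$. Thus, with probability at least $1-\alpha$,
$$\hat\Delta^2_\pm(a,\hat m_\pm)\le2\eta+q_\alpha\Psi(d(a,\hat m_\pm))\quad\text{on both sides.}$$
Since $W\ge1$, we have $q_\alpha\ge2$, and so $T_n\le q_\alpha$. ∎

### A.4 Proof of Theorem 3.5

By (4) and $\lambda\le1$, we have $\delta_n\ge n^{-\kappa/(\beta-1)}$ and $\varepsilon_n\ge n^{-\kappa}\delta_n$. Hence $\eta\le C\varepsilon_n\le C\delta_n$. Put $\rho(\omega)=d(\omega,m)/\delta_n$. Then
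$$e(\omega)\ge\varepsilon_n\{\rho(\omega)^\beta-1\}.\tag{9}$$
Indeed, if $\delta_n<1$ then $\lambda\delta_n^\beta=\varepsilon_n$, and if $\delta_n=1$ then $\rho\le1$.

Since $\Lambda(x)\le C(1+x)^{(1+\beta)/2}$, Young's inequality and (9) give, for every $A\ge1$,
$$A\,\varepsilon_n\Lambda(\rho(\omega)+C)\le\tfrac12e(\omega)+C'A^{2\beta/(\beta-1)}\varepsilon_n.\tag{10}$$
Work on the event $W\le C$. Below, Lemma A.3 is used twice on each side, with $\delta=\delta_n$ and $t=\log(16/\gamma)$. For $n\ge n_0$, all these events hold together with probability at least $1-\gamma/2$.

*The pilot.* Let $a\in\mathcal G$ represent $m$, and put $\xi(\omega)=|\hat\Delta^1(\omega,a)-e(\omega)|$. Lemma A.3, the bound $e(a)\le2\eta$, and (10) give
$$\xi(\omega)\le\tfrac12e(\omega)+C\varepsilon_n .$$
Because $\hat\Delta^1$ is antisymmetric, it follows that $\max_\omega\hat\Delta^1(a,\omega)\le C\varepsilon_n$. The definition of $\hat m$ now gives
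$$\tfrac12e(\hat m)-C\varepsilon_n\le\hat\Delta^1(\hat m,a)\le\max_{\omega\in\mathcal G}\hat\Delta^1(a,\omega)\le C\varepsilon_n .$$
Together with (9), this shows
$$e(\hat m)\le C\varepsilon_n,\qquad\rho(\hat m)\le C.\tag{11}$$

*Part (a).* Conditionally on the first family of rings, apply Lemma A.3 to $\hat\Delta^2$ with anchor $\hat m$. Concavity gives $\Psi(x)\le\varepsilon_n\Lambda(x/\delta_n)$. By (10) and (11), for every $\omega$ and on both sides,
$$\hat\Delta^2_\pm(\omega,\hat m_\pm)-q_\alpha\{\Psi(d(\omega,\hat m_\pm))+\eta\}\ \ge\ \tfrac12e_\pm(\omega)-Cq_\alpha^{2\beta/(\beta-1)}\varepsilon_n .$$
Every $\omega$ satisfies $\max_\pm e_\pm(\omega)\ge F$. Therefore $T_n>q_\alpha$ whenever $F>2Cq_\alpha^{2\beta/(\beta-1)}\varepsilon_n$. The critical value is bounded for (3), and is $O(\log n)$ in Corollary 3.4.

If $d(m_+,m_-)\ge A\delta_n$ with $A>1$, then $\delta_n<1$. By L3, the triangle inequality and convexity,
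$$F\ge\lambda\{d(m_+,m_-)/2\}^\beta\ge(A/2)^\beta\varepsilon_n .$$
For large $A$ this reduces to the preceding case.

*Part (b).* Here $h\le h_0/2$, so the window is disjoint from the rings. The error is the sum of $e(\hat m)$, a bias of at most $L\|w\|_1h^s$, and a conditionally centered term with variance at most $\|w\|_2^2$. Apply (11), Lemma A.1 and Chebyshev's inequality. ∎

## B Proofs of the Lower Bounds

Take $c=0$ and $X$ uniform on $[-1,1]$.

### B.1 The Space $\Omega_H$

For $j\ge4$ let $k_j=\lfloor H_j\rfloor\ge2$, so that
$$e^{H_j/3}\le2^{k_j}-1<2^{k_j}\le e^{H_j}.$$
Let $G=\prod_{j\ge4}\mathbb F_2^{k_j}$, where two sequences that first differ at coordinate $j$ are at distance $2u_j$. This is a compact ultrametric space of diameter $1/8$. Let $\Theta\subset G$ consist of the sequences whose coordinates are all nonzero. Write $\omega|_j=(\omega_4,\dots,\omega_j)$, and for $\omega\in\Theta$ put
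$$\chi_{\omega,j}(y)=(-1)^{\sum_{i=4}^j\langle\omega_i,y_i\rangle}.$$
Under the uniform measure on $G$, these characters have mean zero. They are orthonormal for distinct pairs $(j,\omega|_j)$.

Let $\Omega_H$ be the disjoint union of three sheets: $\Theta$ and two copies $G_1,G_2$ of $G$. Keep the distances within sheets, put $G_1$ and $G_2$ at distance one, and set
$$d^2(y,\omega)=\tfrac38-\tfrac12\sum_{j\ge4}u_j\chi_{\omega,j}(y)\in\big[\tfrac5{16},\tfrac7{16}\big],\qquad y\in G_1\cup G_2,\ \omega\in\Theta .$$

This is a metric. All distances between sheets lie in $(\frac12,1]$, which handles triangles that meet three sheets. If $y$ or $\omega$ moves within its sheet by $2u_j$, then $d^2(y,\omega)$ changes by at most $\sum_{i\ge j}u_i=2u_j$. The same bound holds for $d(y,\omega)$, because its two values sum to more than one. This handles triangles that meet two sheets.

The function $H$ is a profile. For $j\le3$, three balls of radius $u_j$ cover the space. For $j\ge4$, a ball of radius $2u_j$ lies in one sheet and splits into at most $2^{k_j}$ balls of radius $u_j$.

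### B.2 The Laws

Let $\nu$ be the uniform probability measure on $G_1\cup G_2$. Take $\theta^\pm\in\Theta$ and functions $a_j\ge0$ with $\sum_ja_j\le\frac12$. For $\pm x>0$, give $Y$ the conditional $\nu$-density
$$g(y\mid x)=1+\sum_{j\ge4}a_j(x)\chi_{\theta^\pm,j}(y).\tag{12}$$
Each of $G_1,G_2$ has conditional probability $\frac12$, so $M_\pm\ge\frac12$ outside $\Theta$. On $\Theta$, orthonormality gives
$$M_\pm(\omega)=\tfrac38-\tfrac12\sum_ju_ja_j(0^\pm)\,1\{\omega|_j=\theta^\pm|_j\}.\tag{13}$$
Thus $\theta^\pm$ is a Fréchet mean. It is unique if infinitely many $a_j(0^\pm)$ are positive. Condition L2 holds, with constant polynomials, whenever
$$\sum_j|a_j(x)-a_j(0^\pm)|\le\tfrac12L|x|^s.\tag{14}$$

Suppose the levels $j\ge J$ are assigned bandwidths $h_j\le1$ that are powers of two, and that the levels sharing a bandwidth form an interval, called a *run*. Let $j^*$ be the first level in the run of $j$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. Put
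$$A_j=c_1h_j^s\,2^{-(\beta-1)(j-j^*)},\qquad a_j(x)=\zeta A_j\psi(|x|/h_j),\tag{15}$$
where $\zeta\in\{\frac12,1\}$ may depend on the level and the side.

Summing two geometric series gives $\sum_{j:h_j\le h}A_j\le Cc_1h^s$. Also, $a_j(x)=a_j(0^\pm)$ unless $h_j<2|x|$. We may therefore fix $c_1\le\min\{1/8,\gamma/4,2^{-s}L/4\}$ so that $\sum_jA_j\le\frac18$ and the levels $j\ge J$ contribute at most $\frac14L|x|^s$ to (14).

If $\phi_i\le2^sh_i^s$ throughout a run, then, with $c_2=2^{-s-1}c_1$,
$$u_{j^*}A_{j^*}\ge c_2\sum_{i\text{ in the run}}u_i\phi_i.\tag{16}$$

**Lemma B.1.** *Fix $J'\ge J$, the functions $a_j$, and the coordinates of $\theta$ before $J'$. Suppose $nh_j^{2s+1}\le H_j$ for $j\ge J'$. Draw the other coordinates independently and uniformly from the nonzero vectors. Put $\theta^+=\theta$, and obtain $\theta^-$ by applying a fixed permutation of the nonzero vectors to coordinate $J'$.*

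*Then the mixture law of the sample is within $2c_1$ in total variation of $P_0^n$, where $P_0$ is obtained by deleting the terms $j\ge J'$ from (12).*

*Proof.* Write $g=g_0+v_\theta$, where $g_0\ge\frac12$ is the density under $P_0$. Let $\theta'$ be an independent copy of $\theta$.

In the product $v_\theta v_{\theta'}$, the factors from coordinates before $J'$ cancel, while $g_0$ depends only on those coordinates of $y$. On either side, independence and orthonormality therefore give
$$0\le\int\frac{v_\theta v_{\theta'}}{g_0}\,d\nu\le2\sum_{j\ge J'}a_j(x)^2\,1\{\theta|_j=\theta'|_j\}.$$
Moreover, $n\,\mathbb E\,a_j(X)^2\le c_1^2nh_j^{2s+1}\le c_1^2H_j$. Put $Q=\sum_{j\ge J'}H_j1\{\theta|_j=\theta'|_j\}$. The chi-squared divergence of the mixture from $P_0^n$ satisfies
$$1+\chi^2=\mathbb E_{\theta,\theta'}\Big(1+\mathbb E_X\!\int\frac{v_\theta v_{\theta'}}{g_0}\,d\nu\Big)^n\le\mathbb E\,e^{2c_1^2Q}.$$

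The two paths agree through level $j$ with probability at most $e^{-(H_{J'}+\dots+H_j)/3}$. Hence $\mathbb P(Q>x)\le e^{-x/3}$, and $1+\chi^2\le(1-6c_1^2)^{-1}$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le2c_1$. ∎

### B.3 Proof of Theorem 3.6

Let $c_3=\min\{1/8,(c_2/4)^{1/(\beta-1)}\}$. Choose $J\ge4$ so that $\delta=2u_J\in(c_3\delta_n/2,c_3\delta_n]$. Concavity of $\Psi$ gives
$$\lambda\delta^\beta\le(\delta/\delta_n)^{\beta-1}\Psi(\delta)\le\tfrac14c_2\Psi(\delta),\qquad\Psi(\delta)\ge\tfrac12c_3\varepsilon_n.\tag{17}$$
For $j\ge J$, use (15) with the bandwidths of Section 2.3. For $4\le j<J$, set $a_j\equiv2^{\beta+1}\lambda u_j^{\beta-1}$. Choose $\lambda_0\le\frac18$, depending only on $\beta$, so that these latter coefficients sum to at most $\frac14$. The resulting laws satisfy L1 and L2 and have unique means.

*Curvature.* Outside $\Theta$, we have $e_\pm\ge\frac18\ge\lambda$. Suppose $\omega\in\Theta$ first differs from $\theta^\pm$ at level $j$. If $j<J$, then (13) gives $e_\pm(\omega)\ge\frac12u_ja_j=\lambda(2u_j)^\beta$.

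If $j\ge J$, note that $u_jA_j=2^{-\beta(j-j^*)}u_{j^*}A_{j^*}$. Apply (16) to the run of $j$ and to all later runs, and then use (4) and concavity:
$$\sum_{i\ge j}u_iA_i\ge c_2\,2^{-\beta(j-j^*)}\Psi(2u_{j^*})\ge c_2\,2^{-\beta(j-J)}\Psi(\delta).\tag{18}$$
By (13) and (17), $e_\pm(\omega)\ge\frac14\sum_{i\ge j}u_iA_i\ge\lambda(2u_j)^\beta$. Thus L3 holds.

*Part (a).* For the null laws, take $\theta^-=\theta^+$ and $\zeta=1$. The conditional law is then constant on $|x|\le h_J/2$.

For the alternatives, use a permutation without fixed points at coordinate $J$, with $\zeta=1$ on the right and $\zeta=\frac12$ on the left. Put $D=\frac12\sum_{j\ge J}u_jA_j$. By (17) and (18), $D\ge c_2c_3\varepsilon_n/4$.

No point of $\Theta$ agrees with both $\theta^+$ and $\theta^-$ through level $J$, and $e_+\ge D$ outside $\Theta$. Hence (13) gives
$$d(m_+,m_-)=\delta,\qquad F\ge D/4,\qquad V_--V_+=D/2 .$$
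By Lemma B.1 with $J'=J$, the null and alternative mixtures are within $4c_1\le\gamma$ in total variation. The average power over the alternatives is therefore at most $\alpha+\gamma$.

*Part (b).* The preceding alternatives supply a variance jump of order $\varepsilon_n$. For the other term, fix one null law and add $c_1n^{-\kappa}\psi(n^{1/(2s+1)}x)$ to $a_4(x)$ for $x>0$. This preserves $\sum_ja_j\le\frac12$, (14) and L3, and it lowers $V_+$ by $c_1n^{-\kappa}/32$.

The chi-squared divergence for one observation is at most $c_1^2/n$, so the two sample laws are within $c_1$ in total variation. Use whichever of the two constructions has the larger variance jump. ∎

### B.4 Proof of Theorem 3.2

If T1 fails, then $\sum_ju_jH_j^\kappa=\infty$. Partition $\{4,5,\dots\}$ into consecutive finite blocks $I_1,I_2,\dots$ with $\sum_{j\in I_t}u_jH_j^\kappa\ge t$.

Give each $j\in I_t$ the bandwidth of Section 2.3 for a sample size $n_t$. Choose $n_1<n_2<\cdots$ so large that $H_j\le n_t$ on $I_t$ and that every bandwidth in $I_t$ is smaller than all those in earlier blocks. Use (15) with $J=4$, $\beta=2$, $\gamma=\frac12$, $\theta^-=\theta^+=\theta$, and a factor $\zeta_t$ on block $I_t$.

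Each pair $(\theta,\zeta)$ defines a fixed law with unique means that satisfies L1 and L2. It satisfies L4 because (12) converges uniformly as $x\to0$, is at least $\frac12$, and $\ell_\theta$ has positive variance under $\nu$.

Draw $\theta$ uniformly and the $\zeta_t$ independently and uniformly from $\{\frac12,1\}$. Fix $t$. Condition on the other factors and on the coordinates of $\theta$ before $I_t$.

Every level in $I_t$ or a later block satisfies $n_th_j^{2s+1}\le H_j$. By Lemma B.1, the two values of $\zeta_t$ give mixtures, at sample size $n_t$, that are within $4c_1\le\frac12$ in total variation. The variance $V_+$ does not depend on $\theta$. By (13) and (16), its two values differ by at least $c_2t\,n_t^{-\kappa}/4$. Consequently
$$p_t(\theta,\zeta)=\mathbb P_{\theta,\zeta}\big(n_t^\kappa|\check V_{n_t}-V_+|\ge c_2t/8\big)$$
has prior mean at least $\frac14$. By the reverse Fatou lemma, some $(\theta,\zeta)$ has $\limsup_tp_t\ge\frac14$. This is the required law. ∎

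### B.5 Proof of Proposition 3.7

For $z\in[0,1]^{d_0}$ and $\sigma=\pm1$, let $y_{z,\sigma}=\sigma(\frac12-\|\cdot-z\|_\infty^b)_+\in\Omega$. Evaluation at $z$ gives
$$d(y_{z,\sigma},\omega)\ge\tfrac12-\sigma\omega(z)\ge0 .$$
The first inequality is an equality if $\|\omega\|_\infty\le\frac14$. To see this for $\sigma=1$, note that the Hölder condition gives $y_{z,1}-\omega\le\frac12-\omega(z)$ wherever $y_{z,1}>0$. Elsewhere $y_{z,1}-\omega\le\frac14$, and everywhere $\omega-y_{z,1}\le\frac14$.

Take a regular grid with an even number of points along each axis, and split it into $N$ adjacent pairs $(z_i,z_i')$. Put $2u=\|z_i-z_i'\|_\infty^b\asymp N^{-1/p}$. Given $\mu\in[-1,1]^N$, draw $i$ uniformly and a sign $\sigma$ with mean $\mu_i$. Let $Y$ equal $y_{z_i,\sigma}$ or $y_{z_i',-\sigma}$ with equal probability.

Writing $v_i=\{\omega(z_i)-\omega(z_i')\}/2\in[-u,u]$, we obtain
$$\mathbb E\,\ell_\omega(Y)\ge\tfrac14+N^{-1}\sum_i(v_i^2-\mu_iv_i).$$
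For $u\le\frac14$, equality is attainable for every $v\in[-u,u]^N$. Indeed, set $\omega(z_i)=-\omega(z_i')=v_i$, extend by McShane's formula, and truncate to $[-u,u]$. Hence, if all $|\mu_i|\ge2u$,
$$V=\tfrac14+u^2-uN^{-1}\sum_i|\mu_i|.\tag{19}$$

Let $D=\lceil\sqrt{\log n}\,\rceil$, and choose the smallest such grid with $N\ge ne^{2D}$. On the left, take $\mu_i=1$. On the right, draw the $\mu_i$ independently from one of two priors. Each puts mass $2^{-D}\binom{D+1}l$ at $(2l-1)/(2D+1)$ for $0\le l\le D+1$. The first prior uses the odd $l$, and the second uses the even $l$.

The first $D$ moments of the priors agree, because a difference of order $D+1$ annihilates polynomials of degree at most $D$. The two mixtures therefore coincide on the event that no pair is drawn more than $D$ times. The complement of this event has probability at most $n(n/N)^D\le1/n$.

For large $n$, formula (19) applies to both sides and to the pooled law, whose parameters are $(1+\mu_i)/2$. It gives
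$$F=uN^{-1}\sum_i\max(-\mu_i,0).$$
Under the first prior, $F=0$. Under the second, $F\ge u\,2^{-D-1}/(2D+1)$ with probability tending to one.

Likewise, the prior means of $V_+$ differ by $u\,2^{1-D}/(2D+1)$, while its fluctuations under each prior are $O_p(uN^{-1/2})$, which is of smaller order. Since $u\asymp(ne^{2D})^{-1/p}$, both claims follow. ∎
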